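\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=6.0in,textheight=9in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Uniqueness of stationary and dynamic fluorophores in a coupled diffusion system from one light pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-domain fluorescence diffuse optical tomography, a light pulse enters the tissue at one boundary point and the emitted flux is recorded on an open piece of the boundary. We prove that this measurement determines an embedded fluorophore without any structural assumption on its spatial distribution. In a homogeneous smooth convex body or half-space, it determines every compactly supported stationary fluorophore in $L^2$, for every source point and every pulse shape. In a bounded body of this kind, any time window after the pulse determines a fluorophore that is polynomial in time of unknown degree, or multi-exponential with nonresonant rates. In a rectangular box, one instantaneous flash determines every embedded fluorophore that is analytic in time with values in $H^s$, $s>d/2$. Boundedness is essential for the dynamic results: in a half-space we construct an invisible fluorophore that is quadratic in time.
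\end{abstract}

\section{Introduction.}
\subsection{Background and mathematical model.}
Fluorescence diffuse optical tomography (FDOT) images a contrast agent inside scattering tissue. Light sent in from the surface excites the agent, and the light which the agent emits is collected outside. Both fields are modelled by diffusion equations \cite{Arridge}. Following Sun, Zhang and Zhang \cite{SZZ}, we let the excitation density $u_e$ and the emission density $u_m$ in a domain $\Omega\subset\R^d$, $d\ge2$, solve
\begin{equation}\label{ue}
\begin{cases}
(c^{-1}\partial_t+\A)u_e=0 &\text{in }\Omega\times(0,T),\\
u_e=0&\text{on }\Omega\times\{0\},\\
(\partial_{\bf n}+\beta)u_e=h(t)\delta_y(x)&\text{on }\partial\Omega\times(0,T),
\end{cases}
\end{equation}
and
\begin{equation}\label{um}
\begin{cases}
(c^{-1}\partial_t+\A)u_m=\mu_f(x,t)u_e &\text{in }\Omega\times(0,T),\\
u_m=0&\text{on }\Omega\times\{0\},\\
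(\partial_{\bf n}+\beta)u_m=0&\text{on }\partial\Omega\times(0,T).
\end{cases}
\end{equation}
Here $\A=-\nabla\cdot(\kappa\nabla)+\mu_a$, the vector ${\bf n}$ is the outer normal, and $c,\beta>0$ are constants. The input is the usual model of an optical fibre placed at $y\in\partial\Omega$ and carrying a pulse of shape $h$. The coefficient $\mu_f$ describes the fluorophore. For a nonempty open set $\Gamma\subset\partial\Omega$, the data are
\begin{equation}\label{data}
\partial_{\bf n}u_m\big|_{\Gamma\times(0,T)},
\end{equation}
and the inverse problem is
\begin{equation}\label{IP}
\text{to recover $\mu_f$ from \eqref{data}, for one source point $y$ and one pulse $h$.}
\end{equation}

The authors of \cite{SZZ} point out that uniqueness in \eqref{IP} is largely open, and that little is known even when $\mu_f$ is independent of time. Their theorem, like that of \cite{SZ}, assumes that the product $\mu_fu_e$ is a step function of time on a known mesh. This removes $u_e$ from the problem. It also excludes every nonzero stationary fluorophore, because at each interior point $u_e$ rises continuously from zero.

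In this work we keep the coupling and place the assumptions on $\mu_f$ itself. The data depend on $d$ variables, so one expects to recover at most one function of $x$. We prove that one arbitrary function is indeed determined. We then show that the count is misleading in a bounded body. There the same measurement determines any finite number of spatial functions, and in a box it determines a general time-analytic function of $d+1$ variables.

\subsection{Literature and outline.}
For stationary fluorophores in $\R^3_+$, Liu, Machida, Nakamura, Nishimura and Sun \cite{Liu} proved identifiability from data on the whole boundary when $\mu_f=p(x_1,x_2)q(x_3)$ and $q$ is known. Point targets are studied in \cite{Eom}. General time-independent coefficients were recovered by Li and Sun \cite{LiSun}, and mixtures of lifetimes by Sun \cite{Sun}. Following \cite{KLLY}, these two papers use an input that encodes infinitely many spatial patterns, so that one experiment contains a whole boundary map. The input in \eqref{ue} involves no such design.

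For parabolic equations with one input, Imanuvilov and Yamamoto \cite{IY} obtained uniqueness from an arbitrary subboundary. They work with a nonzero initial state, which is not available in \eqref{ue}. The closest classical result is due to Romanov \cite{LRV}. He solved the linearized point-source problem for the wave equation in a half-space by inverting integrals over ellipsoids with one fixed focus. That method relies on an explicit Green function and on symmetry, and both are lost for a curved Robin boundary. We know of no earlier uniqueness theorem for \eqref{IP} with an unrestricted spatial distribution.

Our proofs use several known ideas. We estimate the excitation field by layer potentials with a large parameter, as Ikehata and Kawashita do in the enclosure method \cite{IK}. We argue at an extreme point of the support, as in the analytic support theorems \cite{BQ,DKSU}. In place of microlocal analysis we use a maximum-point argument in the spirit of Wiman--Valiron theory \cite{Hayman} and Ekeland's principle \cite{Ekeland}. For boxes we extract line integrals by geometric optics, as in \cite{RS}. The idea that a reflecting wall lets one source do the work of many is familiar from one-channel time reversal in acoustics \cite{DF}.

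Section \ref{sec_pre} contains the preliminary estimates. Section \ref{sec_stat} solves the stationary problem for homogeneous tissue in Theorem \ref{thm_stat}, and treats heterogeneous tissue under a spectral condition in Theorem \ref{thm_het}. The dynamic results, Theorems \ref{thm_dyn} and \ref{thm_box}, are proved in Section \ref{sec_dyn}. Section \ref{sec_ex} gives examples of non-uniqueness.

\section{Preliminaries.}\label{sec_pre}
\subsection{The heat kernel and the eigensystem.}
The following assumption holds throughout, except that (a) is replaced in Section \ref{sec_het}.

\begin{assumption}\label{ass}
\hfill
\begin{itemize}
\item[(a)] The coefficients $\kappa>0$ and $\mu_a\ge0$ are known constants. The domain $\Omega$ is a bounded convex domain with $C^2$ boundary, which we call a convex body, or a half-space, or a rectangular box.
\item[(b)] The pulse $h$ is a nonzero finite nonnegative measure on $[0,T)$.
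\item[(c)] $\mu_f\in L^2(\Omega\times(0,T))$ vanishes for $x$ outside some compact set $K\subset\Omega$, which need not be known.
\end{itemize}
\end{assumption}

Under (a) we may take $K$ convex. After rescaling time and $\mu_f$, and multiplying $u_e$, $u_m$ and $h$ by an exponential in $t$, we may also take $c=\kappa=1$ and $\mu_a=0$. From now on $\A$ is the self-adjoint Robin realization in $L^2(\Omega)$. The data are linear in $\mu_f$, so each uniqueness proof considers a fluorophore of arbitrary sign with zero data.

The heat kernel $P_t(x,x')$ of $\A$ is positive and continuous on $\overline\Omega\times\overline\Omega$. It is bounded for $t\ge1$, and it is at most $Ct^{-d/2}e^{-|x-x'|^2/(Ct)}$ for $t\le1$; see \cite{Daners}. We put $p_t=P_t(\cdot,y)$. Then
\begin{equation}\label{pbound}
\sup_{t>0}\|p_t\|_{L^\infty(K)}<\infty,\qquad \|p_t\|_{L^2(\Omega)}\le Ct^{-d/4}\quad(0<t\le1),
\end{equation}
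and the solutions of \eqref{ue} and \eqref{um} are
\[
u_e(t)=\int_{[0,t)}p_{t-t'}\,dh(t'),\qquad u_m(t)=\int_0^te^{-(t-t')\A}(\mu_fu_e)(t')\,dt'.
\]
For bounded $\Omega$, let $\{\lambda_n,\varphi_n\}$ be a real orthonormal eigensystem and let $\Lambda\subset(0,\infty)$ be the set of distinct eigenvalues. We have
\begin{equation}\label{expansion}
p_t=\sum_{\lambda\in\Lambda}e^{-\lambda t}\psi_\lambda,\qquad \psi_\lambda=\sum_{\lambda_n=\lambda}\varphi_n(y)\varphi_n .
\end{equation}
The kernel bound shows that $\|\psi_\lambda\|_{L^\infty}$ and the counting function of $\Lambda$ grow at most polynomially. Eigenvalues may be multiple, and some $\psi_\lambda$ may vanish.

\begin{lemma}\label{lem_ucp}
Suppose that $\partial_{\bf n}u_m=0$ on $\Gamma\times I$ for an open interval $I$. Then $u_m=0$ in $(\Omega\setminus K)\times I$. Moreover, for $V=e^{z\omega\cdot x-z^2t}$ with $z\in\C$ and $\omega\in\mathbb S^{d-1}$,
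\begin{equation}\label{green}
\frac{d}{dt}\int_\Omega u_mV\,dx=\int_\Omega\mu_fu_eV\,dx\quad\text{in }I.
\end{equation}
\end{lemma}
\begin{proof}
Since $\beta>0$, both Cauchy data of $u_m$ vanish on $\Gamma\times I$. The extension of $u_m$ by zero across $\Gamma$ therefore solves the heat equation outside $K$, and is analytic in $x$ there. The set $\Omega\setminus K$ is connected, which gives the first claim. Integration by parts and $(\partial_t+\Delta)V=0$ give the second.
\end{proof}

For $\re s>0$ let $R(x,s)=\int_0^\infty e^{-st}p_t(x)\,dt$. For every $\delta>0$ we have
\begin{equation}\label{resolvent}
R(\cdot,s)=\int_0^\delta e^{-st}p_t\,dt+e^{-s\delta}(s+\A)^{-1}p_\delta .
\end{equation}
This formula continues $R$ holomorphically, with values in $L^2(K)$, to $\C\setminus(-\infty,0]$. If $\Omega$ is bounded, then $R$ is meromorphic in $\C$, with at most a simple pole at each $-\lambda$, $\lambda\in\Lambda$, and with residue $\psi_\lambda$.

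Given $f\in L^2$ supported in $K$ and a number $k\ge0$, we define
\begin{equation}\label{Psi}
\Psi_{f,k}(z,\omega)=\int_\Omega f(x)R(x,z^2+k)e^{z\omega\cdot x}\,dx,\qquad \re z\ne0 .
\end{equation}
For $\lambda\ge0$ we have $|z^2+\lambda|=|z+i\sqrt\lambda|\,|z-i\sqrt\lambda|\ge|\re z|^2$. Taking $\delta=(1+|s|)^{-1}$ in \eqref{resolvent} and using \eqref{pbound}, we obtain
\begin{equation}\label{Psibound}
|\Psi_{f,k}(z,\omega)|\le Ce^{C|z|}\,|\re z|^{-2},\qquad \omega\in\mathbb S^{d-1}.
\end{equation}

\subsection{The excitation field at complex points.}
When $\Omega$ is a convex body or a half-space, we place the origin at $y$. Let $r(x)=(x\cdot x)^{1/2}$ be the holomorphic extension of $|x|$, and let $\Sigma=\{\tau\ne0:|\arg\tau|\le\pi/6\}$. The next lemma does not require an analytic boundary.

\begin{lemma}\label{lem_amp}
Let $\Omega$ be a convex body or a half-space, let $K\subset\Omega$ be compact, and let $k\ge0$. There is a neighborhood $\mathcal U$ of $K$ in $\C^d$ such that, for large $\tau\in\Sigma$,
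\[
R(x,\tau^2+k)=\tau^{(d-3)/2}e^{-\tau r(x)}a_\tau(x),\qquad x\in K,
\]
where $a_\tau$ is holomorphic in $\mathcal U$. As $\tau\to\infty$ in $\Sigma$, the function $a_\tau$ converges uniformly in $\mathcal U$ to $a_\infty=(2\pi r)^{(1-d)/2}$.
\end{lemma}
\begin{proof}
Since $(\tau^2+k)^{1/2}=\tau+O(|\tau|^{-1})$ lies in $\Sigma$, it suffices to treat $k=0$. The fundamental solution of $\tau^2-\Delta$ is
\[
E_\tau=(2\pi)^{-d/2}(\tau/r)^{d/2-1}\mathsf K_{d/2-1}(\tau r),
\]
where $\mathsf K$ is the Macdonald function. Put $\Theta(\varrho)=\varrho^{3/2-d}+\varrho$. The asymptotics of $\mathsf K$ at zero and at infinity give
\begin{gather}
|E_\tau(x)|+|x|\,|\nabla E_\tau(x)|\le C|\tau|^{d-2}\Theta(|\tau||x|)e^{-|x|\re\tau},\qquad x\in\R^d\setminus\{0\},\label{E1}\\
2E_\tau=\tau^{(d-3)/2}e^{-\tau r}(2\pi r)^{(1-d)/2}\big(1+O(|\tau r|^{-1})\big),\qquad |\tau r|\to\infty.\label{E2}
\end{gather}
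Formula \eqref{E2} also holds for complex $r$ with small argument.

We first claim that there is $\epsilon\in(0,1/2)$ such that
\[
|x|-|x-w|\le(1-2\epsilon)|w|,\qquad x\in K,\ w\in\partial\Omega .
\]
For $w\ne0$ the quotient $(|x|-|x-w|)/|w|$ is continuous. It is less than one because the segment $(0,x]$ lies in $\Omega$, and it is negative for large $|w|$. As $w\to0$ it equals $x\cdot w/(|x||w|)+o(1)$. This stays away from one, since $w/|w|$ approaches the tangent plane at $0$ and $K$ is disjoint from that plane. The claim follows by compactness.

For complex $x$ near $K$, the gradient of $r(x)-r(x-w)$ in $x$ is $O(|w|)$, uniformly in $w\in\partial\Omega$. Hence, if $\mathcal U$ is small enough,
\begin{equation}\label{phase}
\re\big[\tau\big(r(x)-r(x-w)\big)\big]\le(1-\epsilon)|w|\re\tau,\qquad x\in\mathcal U,\ w\in\partial\Omega,\ \tau\in\Sigma .
\end{equation}

Now fix $x\in K$ and consider the Robin Green function $v(w)=\int_0^\infty e^{-\tau^2t}P_t(x,w)\,dt$. It is bounded on $\partial\Omega$, and $v(0)=R(x,\tau^2)$. Green's formula and the jump relation for the double layer give
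\begin{equation}\label{bie}
v(w')=2E_\tau(x-w')-2\int_{\partial\Omega}v(w)N(w,w')\,dS_w,\qquad w'\in\partial\Omega,
\end{equation}
where $N(w,w')=(\partial_{{\bf n}(w)}+\beta)E_\tau(w-w')$. On a $C^2$ boundary we have $|{\bf n}(w)\cdot(w-w')|\le C|w-w'|^2$. Thus $N$ obeys the bound \eqref{E1} with $x=w-w'$, and
\[
\sup_{w'}\int_{\partial\Omega}|N(w,w')|e^{(1-\epsilon)|w-w'|\re\tau}\,dS_w\le \frac{C}{|\tau|}.
\]
For large $\tau$ we can therefore solve \eqref{bie} by iteration. Applying the triangle inequality to the exponential weights in the iterated kernels, we get
\[
R(x,\tau^2)=2E_\tau(x)+\int_{\partial\Omega}E_\tau(x-w)\rho_\tau(w)\,dS_w,\qquad
\int_{\partial\Omega}|\rho_\tau|e^{(1-\epsilon)|w|\re\tau}\,dS_w\le\frac C{|\tau|},
\]
with $\rho_\tau$ independent of $x$. This representation is holomorphic in $x\in\mathcal U$. By \eqref{E2} and \eqref{phase}, its integral term is $O(|\tau|^{-1})|\tau^{(d-3)/2}e^{-\tau r(x)}|$. Applying \eqref{E2} to $2E_\tau(x)$ finishes the proof.
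\end{proof}

\subsection{A concentration lemma.}
Let $K\subset\R^d$ be compact, and let $\nu$ be a unit vector such that $\nu\cdot x$ has a unique minimum point $x_0$ on $K$. For $v\in L^1$ supported in $K$ we write
\begin{equation}\label{hat}
\widehat v(\zeta)=\int v(x)e^{-\zeta\cdot(x-x_0)}\,dx,\qquad\zeta\in\C^d .
\end{equation}
If $v\ge0$ and $x_0\in\supp v$, the integrand concentrates at $x_0$ when $\zeta=\sigma\nu$ and $\sigma\to\infty$. We need a substitute for this fact when $v$ oscillates arbitrarily.

\begin{lemma}\label{lem_conc}
Let $\sigma_n\to\infty$, and let $\mathcal V_n$ be families of functions supported in $K$ whose $L^1$ norms are at most $e^{o(\sigma_n)}$. Put $M_n(\zeta)=\sup_{v\in\mathcal V_n}|\widehat v(\zeta)|$. Suppose that $M_n(\sigma_n\nu+i\eta_n)\ge e^{-o(\sigma_n)}$ for some real vectors $\eta_n=o(\sigma_n)$.

Let $\mathcal U$ be a complex neighborhood of $K$. For every small $\epsilon>0$ there are $\zeta_n=\sigma_n\nu+o(\sigma_n)$ such that, for large $n$, we have $M_n(\zeta_n)>0$ and
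\[
|\widehat{bv}(\zeta_n)-b(x_0)\widehat v(\zeta_n)|\le C\epsilon\, M_n(\zeta_n)\sup_{\mathcal U}|b|
\]
for all $v\in\mathcal V_n$ and all bounded holomorphic functions $b$ on $\mathcal U$. The constant $C$ is independent of $\epsilon$ and $n$.
\end{lemma}
\begin{proof}
We translate $x_0$ to the origin and suppress the index $n$. Let $H(\xi)=\max_{x\in K}(-\xi\cdot x)$. If $x_q$ is a maximum point for $\xi=\nu+q$, then $H(\nu+q)\le|q||x_q|$, and $x_q\to0$ as $q\to0$. Hence there is $\delta>0$ such that $H(\nu+q)\le\epsilon|q|/2$ for real $|q|\le2\delta$. With $\zeta^0=\sigma\nu+i\eta$, it follows that
\[
M(\zeta^0+q)\le e^{o(\sigma)+\epsilon|q|/2},\qquad q\in\C^d,\ |q|\le2\delta\sigma .
\]
Let $q_*$ maximize the continuous function $M(\zeta^0+q)e^{-\epsilon|q|}$ on this ball, and set $\zeta=\zeta^0+q_*$. Comparison with $q=0$ gives
\[
e^{-o(\sigma)}\le M(\zeta)e^{-\epsilon|q_*|}\le e^{o(\sigma)-\epsilon|q_*|/2}.
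\]
Therefore $q_*=o(\sigma)$ and $M(\zeta)\ge e^{-o(\sigma)}$. For large $n$, maximality also gives
\[
M(\zeta+q)\le M(\zeta)e^{\epsilon|q|},\qquad |q|\le\delta\sigma .
\]
We apply Cauchy's inequality to $\widehat v$ on the polydisc with radii $\alpha_j/\epsilon$. Since $\alpha_j!\le\alpha_j^{\alpha_j}$, this yields
\begin{equation}\label{moments}
|\widehat{x^\alpha v}(\zeta)|=|\partial^\alpha\widehat v(\zeta)|\le(e\epsilon)^{|\alpha|}M(\zeta),\qquad|\alpha|\le\epsilon\delta\sigma .
\end{equation}

Assume that $|b|\le1$ on $\mathcal U$, and let $\mathcal U$ contain the polydisc of radius $\rho$ about $0$. The Taylor coefficients of $b$ satisfy $|b_\alpha|\le\rho^{-|\alpha|}$. Let $b^{(m)}$ be the Taylor polynomial of degree $m=\lfloor\theta\sigma\rfloor$, where $0<\theta\le\epsilon\delta$. If $e\epsilon\le\rho/2$, then \eqref{moments} gives
\[
|\widehat{b^{(m)}v}(\zeta)-b(0)\widehat v(\zeta)|\le M(\zeta)\sum_{\alpha\ne0}(e\epsilon/\rho)^{|\alpha|}\le C\epsilon M(\zeta).
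\]
It remains to treat $b-b^{(m)}$. On $K$ we have $|e^{-\zeta\cdot x}|\le e^{-\sigma\nu\cdot x+o(\sigma)}$. Where $|x|\le\rho/4$, we have $|b-b^{(m)}|\le2^{d-m}$. On the rest of $K$, we have $|b-b^{(m)}|\le C_1^{m+1}$ and $\nu\cdot x\ge c_1>0$. Choose $\theta$ so that $\theta\log C_1<c_1$. Then the transform of $(b-b^{(m)})v$ at $\zeta$ is $O(e^{-c_2\sigma})$ for some $c_2>0$, uniformly in $b$ and $v$. This is $o(M(\zeta))$, and the lemma follows.
\end{proof}

\section{The uniqueness of a stationary fluorophore.}\label{sec_stat}
\subsection{Homogeneous tissue.}
We first prove that the transform \eqref{Psi} is injective.

\begin{proposition}\label{prop_core}
Let $\Omega$ be a convex body or a half-space, let $k\ge0$, and let $f\in L^2(\Omega)$ have compact support. Suppose that $\Psi_{f,k}(z,\omega)=0$ for all $z>0$ and all $\omega$ in a nonempty open subset of $\mathbb S^{d-1}$. Then $f=0$.
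\end{proposition}
\begin{proof}
Suppose that $f\ne0$, and let $K$ be the convex hull of its support.

\emph{Step 1: a family of equations with solutions supported in $K$.} By analytic continuation, $\Psi_{f,k}(\tau,\omega)=0$ for $\re\tau>0$ and for all $\omega$ in the connected complex quadric $\omega\cdot\omega=1$. Thus the entire function $\zeta\mapsto\int fR(x,\tau^2+k)e^{\zeta\cdot x}dx$ is divisible by $\tau^2-\zeta\cdot\zeta$.

We use \cite[Theorem 7.3.2]{Hormander}. It states that if $F$ has compact support and its Fourier--Laplace transform is divisible by the symbol of $P(D)$, then $P(D)U=F$ has a solution supported in the convex hull of $\supp F$. Hence
\[
(\tau^2-\Delta)U_\tau=fR(\cdot,\tau^2+k)
\]
has a solution supported in $K$. This solution is the convolution of the right-hand side with $E_\tau$. For large $\tau\in\Sigma$, put
\[
W_\tau(x)=\tau^{(3-d)/2}e^{\tau|x|}U_\tau(x)=\int E_\tau(x-x')e^{\tau(|x|-|x'|)}a_\tau(x')f(x')\,dx' .
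\]
The function $W_\tau$ is supported in $K$ and depends holomorphically on $\tau$. By \eqref{E1} and Lemma \ref{lem_amp}, $\|W_\tau\|_{L^1}\le C|\tau|^{d-1}$. A direct computation gives
\begin{equation}\label{Weq}
-\Delta W_\tau+2\tau\nabla\cdot(W_\tau\nabla r)-\tau W_\tau\Delta r=a_\tau f .
\end{equation}

\emph{Step 2: a direction in which $\widehat f$ is not exponentially small.} The set $K$ lies strictly on the inner side of the tangent plane at $0$, and its support function is differentiable almost everywhere. So there is a unit vector $\nu$, close to the inner normal, such that $\nu\cdot x$ is positive on $K$ and has a unique minimum point $x_0$ there. This point belongs to $\supp f$. We use the notation \eqref{hat}.

For each $n$, the function $f$ is nonzero on the slab $0<\nu\cdot(x-x_0)<1/n$. Hence there is a real vector $\eta_n\perp\nu$ for which
\[
g_n(\varrho)=\int_{\nu\cdot(x-x_0)=\varrho}f(x)e^{-i\eta_n\cdot(x-x_0)}\,dS_x
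\]
is nonzero in $L^1(0,1/n)$. Its Laplace transform is $\widehat f(\sigma\nu+i\eta_n)$. Suppose that this were $O(e^{-\sigma/n})$ as $\sigma\to+\infty$. Then $\int_0^{1/n}g_n(\varrho)e^{\sigma(1/n-\varrho)}d\varrho$ would be an entire function of exponential type, bounded for $\re\sigma\le0$ and for $\sigma>0$, and tending to zero as $\sigma\to-\infty$. It would vanish by the theorems of Phragm\'en--Lindel\"of and Liouville, which is impossible. We can therefore choose $\sigma_n\ge n(1+|\eta_n|)$ with
\[
|\widehat f(\sigma_n\nu+i\eta_n)|\ge e^{-\sigma_n/n}.
\]

\emph{Step 3: freezing the coefficients at $x_0$.} Put $\gamma=\nu\cdot\nabla r(x_0)>0$ and
\[
D=\{z\in\C:|2\gamma z-1|\le1/2\}\subset\Sigma .
\]
Let $v_{n,z}=\sigma_n^2W_{\sigma_nz}$. Steps 1 and 2 allow us to apply Lemma \ref{lem_conc} to
\[
\mathcal V_n=\{f\}\cup\{v_{n,z}:z\in D\}.
\]
We take $\mathcal U$ from Lemma \ref{lem_amp}, so small that $\nabla r$ and $\Delta r$ are bounded on it. In what follows, all transforms and $M_n$ are evaluated at $\zeta_n$. Equation \eqref{Weq} becomes
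\[
-\frac{\zeta_n\cdot\zeta_n}{\sigma_n^2}\,\widehat{v_{n,z}}+2z\,\frac{\zeta_n}{\sigma_n}\cdot\widehat{v_{n,z}\nabla r}-\frac z{\sigma_n}\,\widehat{v_{n,z}\Delta r}=\widehat{a_{\sigma_nz}f}.
\]
Since $\zeta_n/\sigma_n\to\nu$, we obtain for large $n$
\begin{equation}\label{frozen}
\big|(2\gamma z-1)\widehat{v_{n,z}}-a_\infty(x_0)\widehat f\,\big|\le C\epsilon M_n,\qquad z\in D,
\end{equation}
with $C$ independent of $\epsilon$.

At the center of $D$, \eqref{frozen} gives $|\widehat f|\le C\epsilon M_n$, because $a_\infty(x_0)\ne0$. On $\partial D$ it then gives $|\widehat{v_{n,z}}|\le C\epsilon M_n$. By the maximum principle in $z$, the last bound holds throughout $D$. Thus $0<M_n\le C\epsilon M_n$, which is a contradiction for small $\epsilon$.
\end{proof}

\begin{theorem}\label{thm_stat}
Let $\Omega$ be a convex body or a half-space, and let Assumption \ref{ass} hold. Let $y\in\partial\Omega$, the nonempty open set $\Gamma\subset\partial\Omega$ and $T>0$ be arbitrary. If two stationary fluorophores $\mu_f(x)$ and $\tilde\mu_f(x)$ give the same data \eqref{data}, then $\mu_f=\tilde\mu_f$ almost everywhere in $\Omega$.
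\end{theorem}
\begin{proof}
Put $f=\mu_f-\tilde\mu_f$, and let $v$ be the emission field of $f$ for the pulse $\delta_0$. The emission field for $h$ is the time convolution $h*v$. By Lemma \ref{lem_ucp}, it vanishes outside $K$ for $t<T$. Titchmarsh's convolution theorem shows that $v$ vanishes outside $K$ for $t\le T_1$, where $T_1=T-\min\supp h>0$.

We integrate \eqref{green} for $v$ over $(0,T_1)$. For $z\ge1$ this gives
\[
\Psi_{f,0}(z,\omega)=e^{-z^2T_1}\int_Kv(x,T_1)e^{z\omega\cdot x}dx+\int_{T_1}^\infty\!\!\int_Kfp_te^{z\omega\cdot x-z^2t}dx\,dt=O(e^{-z^2T_1/2}).
\]
By \eqref{Psibound}, $e^{-C'z}\Psi_{f,0}$ is bounded in the sector $|\arg(z-1)|\le\pi/3$ if $C'$ is large. In the variable $w=(z-1)^{3/2}$, it is a bounded holomorphic function on the right half-plane which decays faster than every exponential on the positive axis. Such a function is zero. Proposition \ref{prop_core} now gives $f=0$.
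\end{proof}

\subsection{Heterogeneous tissue.}\label{sec_het}
For variable coefficients there is a different argument, which needs a spectral condition. It extracts the response to all sources from the response to one, as Pierce \cite{Pierce} did for spectral data in one dimension.

In this subsection, $d\ge3$ and $\Omega$ is any bounded smooth domain with connected boundary. We assume that $0<\kappa\in C^\infty(\overline\Omega)$ and $0\le\mu_a\in L^\infty(\Omega)$ are known, and we rescale time so that $c=1$. Formulas \eqref{pbound}, \eqref{expansion} and \eqref{resolvent} remain valid, and $u_e$ acquires the constant factor $\kappa(y)$. No eigenfunction vanishes on an open piece of $\partial\Omega$. Hence the condition on $y$ below holds on a dense $G_\delta$ subset of $\partial\Omega$.

\begin{theorem}\label{thm_het}
Suppose that all eigenvalues of $\A$ are simple, that $\varphi_n(y)\ne0$ for all $n$, and that $\supp h\subset[0,t_0]$ with $t_0<T$. Then the data \eqref{data} determine every stationary $\mu_f\in L^\infty(\Omega)$ with compact support.
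\end{theorem}
\begin{proof}
Let $f$ give zero data. Choose a compact set $K\subset\Omega$ containing $\supp f$ such that $\Omega\setminus K$ is connected. Let $G_s$ be the kernel of $(s+\A)^{-1}$, and put
\[
F(s;x,x')=\int_KG_s(x,w)f(w)G_s(w,x')\,dw,\qquad x,x'\in\overline\Omega\setminus K .
\]
The flux is analytic for $t>t_0$, so it vanishes for all $t>0$. The Laplace transform of $h$ is positive for $s>0$. Hence $F(s;\cdot,y)$ has zero Cauchy data on $\Gamma$, and elliptic unique continuation gives $F(s;x,y)=0$ for $s>0$ and $x\in\overline\Omega\setminus K$.

By \eqref{resolvent}, $F$ is meromorphic in $s$. Since $\lambda_n$ is simple, the principal part of $F$ at $-\lambda_n$ has the form
\[
\frac{\alpha_n\varphi_n(x)\varphi_n(x')}{(s+\lambda_n)^2}+\frac{\varphi_n(x)w_n(x')+w_n(x)\varphi_n(x')}{s+\lambda_n}.
\]
Taking $x=x'=y$ gives $\alpha_n=0$ and $w_n(y)=0$. Taking only $x'=y$ then gives $w_n=0$. Thus $F$ has no poles. As an operator on $L^2(\Omega\setminus K)$, its norm is at most $C\dist(s,(-\infty,0])^{-2}$. The mean value inequality for $\log\|F\|$ on unit discs shows that $F$ is bounded, so $F=0$ by Liouville's theorem.

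Let $V,V'\in H^1(\Omega)$ solve $-\nabla\cdot(\kappa\nabla V)+\mu_aV=0$, with no boundary condition. For $\phi\in L^2(\Omega\setminus K)$, the identity $F(0)=0$ says that $\A^{-1}(f\A^{-1}\phi)$ is supported in $K$. Integration by parts against $V$ gives $\int fV\A^{-1}\phi=0$. Hence $\A^{-1}(fV)$ is supported in $K$, and a second integration by parts gives $\int fVV'=0$.

By \cite{SU}, for each $\xi\in\R^d$ there are such pairs with $VV'\to\kappa^{-1}e^{i\xi\cdot x}$ in $L^1(\Omega)$. So the Fourier transform of $f/\kappa$ vanishes, and $f=0$.
\end{proof}

\section{The uniqueness of a dynamic fluorophore.}\label{sec_dyn}
We return to Assumption \ref{ass}.

\subsection{Arbitrarily many kinetic modes in a convex body.}
In a bounded domain, the hypothesis of Proposition \ref{prop_core} follows from a discrete set of conditions, one for each eigenvalue.

\begin{proposition}\label{prop_disc}
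Let $\Omega$ be a convex body, let $k\ge0$, and let $f\in L^2(\Omega)$ have compact support. Suppose that
\begin{equation}\label{discrete}
\int_\Omega f(x)\psi_\lambda(x)e^{i\sqrt{\lambda+k}\,\omega\cdot x}\,dx=0\qquad\text{for all }\lambda\in\Lambda,\ \omega\in\mathbb S^{d-1}.
\end{equation}
Then $f=0$.
\end{proposition}
\begin{proof}
Let $K=\supp f$. Fix $\omega$ in the nonempty open set of directions for which $\omega\cdot x>0$ on $K$, and write $\Psi(z)=\Psi_{f,k}(z,\omega)$. This function is meromorphic in $\C$, with at most simple poles at $\pm i\sqrt{\lambda+k}$. Its residues vanish by \eqref{discrete}, applied to $\pm\omega$. Hence $\Psi$ is entire. The bound \eqref{Psibound} and the mean value inequality for $\log|\Psi|$ on unit discs show that $\Psi$ has exponential type.

For large $\tau>0$, Lemma \ref{lem_amp} gives
\[
|\Psi(\pm\tau)|\le C\tau^{(d-3)/2}\max_{x\in K}e^{-\tau(|x|\mp\omega\cdot x)} .
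\]
On $K$ we have $|x|-\omega\cdot x\ge0$ and $|x|+\omega\cdot x\ge\dist(0,K)>0$. So $\Psi(z)\Psi(-z)$ is an entire function of exponential type which decays exponentially at both ends of the real axis. Its Fourier transform is real-analytic, and has compact support by the Paley--Wiener theorem. It is therefore zero. Thus $\Psi=0$, and Proposition \ref{prop_core} applies.
\end{proof}

We call a set $\mathcal K\subset[0,\infty)$ of decay rates \emph{nonresonant} if the difference of two distinct elements of $\mathcal K$ is never a difference of two eigenvalues. The set $\{0\}$ is always nonresonant. Since $\Lambda$ is countable, almost every finite list of rates is nonresonant. So is the dense set $\alpha\mathbb Q\cap[0,\infty)$, for all but countably many $\alpha>0$. We consider fluorophores given by finite sums
\begin{equation}\label{kinetics}
\mu_f(x,t)=\sum_{l=1}^{L}f_l(x)\,t^{m_l}e^{-k_lt},\qquad f_l\in L^2(\Omega),\quad m_l\in\{0,1,2,\dots\},\quad k_l\in\mathcal K .
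\end{equation}
The number $L$, the exponents $m_l$, the rates $k_l\in\mathcal K$ and the functions $f_l$ are all unknown.

\begin{theorem}\label{thm_dyn}
Let $\Omega$ be a convex body, let Assumption \ref{ass} hold, and let $\mathcal K$ be nonresonant. Let $y$ and $\Gamma$ be arbitrary. Suppose that $\supp h\subset[0,t_0]$, and let $I\subset(t_0,T)$ be a nonempty open interval on which both $\mu_f$ and $\tilde\mu_f$ have the form \eqref{kinetics}. Then
\[
\partial_{\bf n}u_m=\partial_{\bf n}\tilde u_m\ \text{ on }\Gamma\times I\qquad\text{implies}\qquad\mu_f=\tilde\mu_f\ \text{ in }\Omega\times I .
\]
In particular, this holds for all fluorophores that are polynomial in $t$ on $I$. The two fluorophores need not agree, or have any special form, before $I$.
\end{theorem}
\begin{proof}
Let $\mu=\mu_f-\tilde\mu_f$ and $u=u_m-\tilde u_m$. Fix $t_1\in I$ and write, as a finite sum,
\[
\mu(x,t)=\sum_{k\in\mathcal K}\sum_{j\ge0}f_{k,j}(x)\frac{(t-t_1)^j}{j!}e^{-k(t-t_1)},\qquad t\in I .
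\]
The time factors are linearly independent, so all $f_{k,j}$ are supported in $K$. We redefine $\mu$ by this formula for all $t>t_1$, and continue $u$ as the solution of \eqref{um}. This does not change $u$ on $I$. By \eqref{expansion},
\[
u_e(t)=\sum_{\lambda\in\Lambda}h_\lambda e^{-\lambda(t-t_1)}\psi_\lambda\quad(t>t_0),\qquad
0<h_\lambda:=\int e^{-\lambda(t_1-t')}dh(t')\le Ce^{-\lambda(t_1-t_0)} .
\]
The source $\mu u_e$ is holomorphic for $\re t>t_0$ with values in $L^2(\Omega)$, and it decays exponentially as $t\to+\infty$. Duhamel's formula, started at $t_1$, shows that $u$ is bounded and analytic for $t>t_1$.

By Lemma \ref{lem_ucp}, $u$ is supported in $K$ for $t\in I$, and hence for all $t\ge t_1$. We may therefore integrate \eqref{green} over $(t_1,\infty)$. For $z>0$ this gives
\begin{equation}\label{series}
\sum_{k,j}\sum_{\lambda\in\Lambda}\frac{h_\lambda}{(z^2+\lambda+k)^{j+1}}\int_\Omega f_{k,j}\psi_\lambda e^{z\omega\cdot x}\,dx=-\int_Ku(x,t_1)e^{z\omega\cdot x}\,dx .
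\end{equation}
The series converges locally uniformly away from the discrete set of points $\pm i\sqrt{\lambda+k}$, and it defines a meromorphic function. The right-hand side is entire, so all the poles cancel.

Suppose that some $f_{k,j}$ is nonzero. Fix this $k$, and let $m$ be the largest index with $f_{k,m}\ne0$. Let $\lambda\in\Lambda$ and $z_0=i\sqrt{\lambda+k}\ne0$. By nonresonance, no other pair $(k',\lambda')$ contributes a pole at $z_0$. The coefficient of $(z-z_0)^{-m-1}$ in \eqref{series} is thus
\[
\frac{h_\lambda}{(2z_0)^{m+1}}\int_\Omega f_{k,m}\psi_\lambda e^{z_0\omega\cdot x}\,dx,
\]
and it must vanish. Hence $f_{k,m}$ satisfies \eqref{discrete}. Proposition \ref{prop_disc} gives $f_{k,m}=0$, which is a contradiction.
\end{proof}

Applying the theorem on each interval of a common refinement of two meshes, we obtain the following counterpart of the uniqueness theorem of \cite{SZZ} for the coupled system.

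\begin{corollary}
Let $\Omega$ be a convex body and let $h=\delta_0$. The data \eqref{data} determine $\mu_f$ on $\Omega\times(0,T)$ among all fluorophores that satisfy Assumption \ref{ass} and are piecewise polynomial in time. Neither the mesh nor the degrees need to be known.
\end{corollary}

\subsection{General analytic time dependence in a box.}
The numerical experiments of \cite{SZZ} take place in a square. In such a domain we can remove both the finiteness of the sum \eqref{kinetics} and the nonresonance condition.

Let $\Omega=\prod_{j=1}^d(0,\ell_j)$, let $y\in\partial\Omega$, and put $\mathbb L=\prod_{j=1}^d(\pi/\ell_j)\mathbb Z$. We call a unit vector \emph{irrational} if it is orthogonal to no nonzero element of $\mathbb L$. Irrational vectors are dense in $\mathbb S^{d-1}$.

\begin{lemma}\label{lem_box}
There are a uniformly separated set $\Xi\subset\R^d$ and bounded coefficients $c_\xi$ such that
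\[
p_t(x)=\sum_{\xi\in\Xi}c_\xi e^{i\xi\cdot x-|\xi|^2t},\qquad\re t>0 .
\]
For each irrational $\omega$ there is a sequence $\xi^n\in\Xi$ with $|\xi^n|\to\infty$, $\xi^n/|\xi^n|\to\omega$ and $c_{\xi^n}\to c_*\ne0$. Moreover, for every $M>0$,
\begin{equation}\label{gap}
\inf\big\{\big||\xi|^2-|\xi^n|^2\big|:\ \xi\in\Xi,\ 0<|\xi-\xi^n|\le M\big\}\to\infty .
\end{equation}
\end{lemma}
\begin{proof}
The normalized Robin eigenfunctions on $(0,\ell)$ are $b_m\cos(\xi_mx-\vartheta_m)$, $m\ge0$, where
\[
\xi_m\ell=m\pi+2\vartheta_m,\qquad\vartheta_m=\arctan(\beta/\xi_m)\to0,\qquad b_m\to\sqrt{2/\ell}.
\]
Taking products gives the expansion, with $\Xi$ the product of the $d$ sets $\{\pm\xi_m\}$.

Let $\alpha=\pi y_j/\ell_j$. If $0<\alpha<\pi$, then $|\cos m\alpha|+|\cos(m+1)\alpha|\ge\sin\alpha$. Otherwise $|\cos m\alpha|=1$. So, of any two consecutive high eigenfunctions in the $j$-th variable, at least one is bounded away from zero at $y_j$. All components of $\omega$ are nonzero. We can therefore choose $\xi^n=n\omega+O(1)$ with $|c_{\xi^n}|$ bounded below, and pass to a subsequence along which $c_{\xi^n}$ converges.

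Each difference $q=\xi-\xi^n$ in \eqref{gap} is within $o(1)$ of one of finitely many nonzero points of $\mathbb L$. Thus $|\omega\cdot q|$ is bounded below, while $|\xi|^2-|\xi^n|^2=2n\,\omega\cdot q+O(1)$. This proves \eqref{gap}.
\end{proof}

\begin{theorem}\label{thm_box}
Let $\Omega$ be a box, let Assumption \ref{ass} hold with $h=\delta_0$, and let $y$, $\Gamma$ and $T$ be arbitrary. Suppose that $\mu_f$ and $\tilde\mu_f$ are real-analytic maps from $[0,T)$, including $t=0$, into $H^s(\R^d)$ with $s>d/2$. If they give the same data \eqref{data}, then $\mu_f=\tilde\mu_f$ in $\Omega\times(0,T)$.
\end{theorem}
\begin{proof}
Let $\mu=\mu_f-\tilde\mu_f$ and $u=u_m-\tilde u_m$. For some $\rho<\min\{1,T\}$, the map $\mu$ extends to a bounded holomorphic $H^s$-valued function on $|t|<\rho$, supported in $K$.

\emph{Step 1: complex time.} By Lemma \ref{lem_ucp}, the zero extension of $u$ is supported in $K$ and solves $(\partial_t-\Delta)u=\mu p_t$ in $\R^d$. For $0<\delta<t<\rho$ we thus have
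\[
u(t)=e^{(t-\delta)\Delta}u(\delta)+\int_\delta^te^{(t-t')\Delta}\big(\mu(t')p_{t'}\big)\,dt' .
\]
With integration along a straight segment, this formula continues $u$ holomorphically to $\re t>\delta$, $|t|<\rho$. The continuations agree for different $\delta$, are supported in $K$, and solve the same equation. We take $\delta=\re t/2$ and use \eqref{pbound} together with $\|p_t\|_{L^2(\Omega)}=\|p_{\re t}\|_{L^2(\Omega)}$. This gives
\begin{equation}\label{tempered}
\|u(t)\|_{L^2}\le C(\re t)^{-d/4},\qquad\re t>0,\ |t|<\rho .
\end{equation}

\emph{Step 2: approximate adjoint solutions.} Fix an irrational $\omega$, a real vector $\eta\perp\omega$ and a function $\chi\in C_c^\infty(-\rho/2,\rho/2)$. Take $\xi^n$ from Lemma \ref{lem_box}, and choose $\eta_n\perp\xi^n$ with $\eta_n\to\eta$. We work on the vertical line $t=\delta_n+i\theta$, where $\delta_n=|\xi^n|^{-2}$.

Put $\Phi_{n,0}=\chi(\theta)e^{-i\eta_n\cdot x}$, and define $\Phi_{n,j+1}$ by integration along lines:
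\[
2i\,\frac{\xi^n}{|\xi^n|}\cdot\nabla\Phi_{n,j+1}=-(i\partial_\theta-\Delta)\Phi_{n,j},\qquad\Phi_{n,j+1}=0\ \text{ on }\{x\cdot\xi^n=0\}.
\]
These functions vanish for $\theta\notin\supp\chi$. All their derivatives are locally bounded, uniformly in $n$. Let
\[
\Phi_n=\sum_{j=0}^d|\xi^n|^{-j}\Phi_{n,j},\qquad V_n=\Phi_n\,e^{-i\xi^n\cdot x+|\xi^n|^2t}.
\]
On our line $\partial_t=-i\partial_\theta$, and the exponential has modulus $e$. Therefore
\[
(-\partial_t-\Delta)V_n=e^{-i\xi^n\cdot x+|\xi^n|^2t}(i\partial_\theta-\Delta+2i\xi^n\cdot\nabla)\Phi_n=O(|\xi^n|^{-d})
\]
near $K$. Integration by parts and \eqref{tempered} now give
\begin{equation}\label{small}
\iint\mu\,p_t\,V_n\,dx\,d\theta=O(|\xi^n|^{-d/2}).
\end{equation}

\emph{Step 3: only one mode survives.} By Lemma \ref{lem_box}, the left-hand side of \eqref{small} equals
\begin{equation}\label{sum}
\sum_{\xi\in\Xi}c_\xi\,e^{-\delta_n(|\xi|^2-|\xi^n|^2)}F_n\big(\xi-\xi^n,\,|\xi|^2-|\xi^n|^2\big),
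\end{equation}
where
\[
F_n(q,E)=\iint\mu(x,\delta_n+i\theta)\Phi_n(x,\theta)e^{iq\cdot x-iE\theta}\,dx\,d\theta .
\]
The exponential factors in \eqref{sum} are at most $e$.

Let $\mathcal F$ denote the Fourier transform in $x$. For $g\in H^s$ supported in $K$ we have the sampling inequality
\[
\sum_{q\in\Xi-\xi^n}(1+|q|)^{2s}|\mathcal Fg(-q)|^2\le C\|g\|_{H^s}^2,
\]
with $C$ independent of $n$. Indeed, $\mathcal Fg$ equals its convolution with a fixed Schwartz function, and $\Xi$ is uniformly separated. We apply this to $g=\mu\Phi_n$ for each $\theta$. By the Cauchy--Schwarz inequality, the terms of \eqref{sum} with $|\xi-\xi^n|>M$ contribute $O(M^{d/2-s})$, uniformly in $n$.

The number of terms with $0<|\xi-\xi^n|\le M$ is bounded. Each of them tends to zero, by \eqref{gap} and one integration by parts in $\theta$. Only the term $\xi=\xi^n$ remains. Letting $n\to\infty$ and then $M\to\infty$ in \eqref{small}, we obtain
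\[
c_*\iint\chi(\theta)\mu(x,i\theta)e^{-i\eta\cdot x}\,dx\,d\theta=0 .
\]
Since $d\ge2$, the vectors $\eta$ orthogonal to some irrational direction are dense in $\R^d$. Hence $\mu(\cdot,i\theta)=0$ for $|\theta|<\rho/2$. Analytic continuation gives $\mu=0$ on $[0,T)$.
\end{proof}

For example, the theorem applies to $\mu_f=f(x)e^{-k(x)t}$ with $f,k\in H^s$ and $f$ compactly supported in $\Omega$, because $H^s$ is a Banach algebra. One flash then determines the concentration $f$, and also the clearance rate $k$ wherever $f\ne0$.

\section{Examples of non-uniqueness.}\label{sec_ex}
In both examples $h=\delta_0$. We construct a nonzero smooth function $\mu$, with compact support in $x$, whose emission flux vanishes on all of $\partial\Omega\times(0,T)$. Adding a large multiple of a spatial cutoff function to both $\mu$ and $0$ gives two nonnegative fluorophores with the same data.

\paragraph{Example 1:} Analyticity in Theorem \ref{thm_box} cannot be replaced by smoothness. We use the standard construction of an invisible source. Take $0\ne u\in C_c^\infty(\Omega\times(0,T))$ and put $\mu=(\partial_t-\Delta)u/p_t$. The emission field of $\mu$ is $u$, and its flux is zero.

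\paragraph{Example 2:} Theorems \ref{thm_dyn} and \ref{thm_box} both fail in a half-space, already for polynomials of degree two. Let $\Omega=\{x=(x',x_d):x_d>0\}$, $y=0$ and $G=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. The excitation field is
\[
p=2G-2\beta\int_0^\infty e^{-\beta\varrho}G(x',x_d+\varrho,t)\,d\varrho .
\]
It satisfies $\nabla'p=-x'p/(2t)$ and $\partial_dp=\beta p-x_dG/t$. Choose $0\ne w\in C_c^\infty(\Omega)$ with
\[
\int_0^\infty x_d^{-1}w\,dx_d=\int_0^\infty x_d^{-3}w\,dx_d=0\qquad\text{for all }x'.
\]
Then the right-hand sides of
\[
\partial_dQ_1=-\frac{w+x\cdot\nabla w}{2x_d},\qquad\partial_dQ_2=\frac{\Delta w}{2x_d}
\]
have integral zero in $x_d$. So these equations have solutions $Q_1,Q_2\in C_c^\infty(\Omega)$. Put $Q=tQ_1+t^2Q_2$ and
\[
\mu=\partial_tQ-\Delta Q+t^{-1}x'\cdot\nabla'Q-2\beta\,\partial_dQ,\qquad u=Qp+twG .
\]
A direct computation gives
\[
(\partial_t-\Delta)u=\mu p+\Big(\frac{2x_d}{t}\partial_dQ+w+x\cdot\nabla w-t\Delta w\Big)G=\mu p .
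\]
The function $u$ vanishes at $t=0$ and near $\partial\Omega$. It is therefore the emission field of $\mu$, and its flux is zero. Finally, $\mu$ is a polynomial in $t$ whose coefficient of $t^2$ is $-(\Delta+2\beta\partial_d)Q_2$. This coefficient is nonzero, because a nonzero constant-coefficient operator is injective on $C_c^\infty$ and hence $\Delta w\ne0$ and $Q_2\ne0$.

\section{Conclusion and remark.}
One pulse from one fibre determines an arbitrary embedded stationary fluorophore in a homogeneous convex body or half-space. For dynamic fluorophores the two geometries behave differently. A half-space hides some quadratic kinetics. A convex body reveals polynomial kinetics of every degree, and a box reveals all kinetics that are analytic with values in $H^s$. Replacing a bounded body by a half-space thus changes what can be identified.

These are uniqueness results, and we claim no stability estimate. The separation of modes relies on analytic continuation and should be expected to be very sensitive to noise. We have not decided whether the nonresonance condition in Theorem \ref{thm_dyn} is necessary, or whether Theorem \ref{thm_box} holds in every convex body. The dynamic problem in heterogeneous tissue is also left open.

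\end{document}
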